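# REGULAR POINTS OF TYPICAL LIPSCHITZ MAPPINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $S$ be a closed subset of a separable Banach space. We ask whether a Lipschitz mapping on $S$ has any point that is regular relative to $S$ in the sense of Ioffe, and answer the question for Baire-typical nonexpansive mappings into Euclidean $R^m$. Such a mapping has a regular point if $S$ has an isolated point, or contains a bi-Lipschitz copy of a compact set of positive measure in $R^k$, $k\le m$, to which $S$ is almost everywhere tangent. Otherwise it has no regular point at all. In particular, every Banach space of dimension at least two carries a Lipschitz function without regular points. For $m\ge3$ the criterion fails for every non-Euclidean norm on $R^m$.

**1. Introduction.** Let $S$ be a subset of a Banach space $X$, let $F$ map $S$ into a normed space, and let $z\in S$. Put $Q=\{x\in S\mid F(x)=F(z)\}$. Following Ioffe [10], we call $z$ a *regular point* for $F$ relative to $S$ if there is $r>0$ such that

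$$d(x,Q)\le r\|F(x)-F(z)\|\quad\text{for all } x\in S \text{ near } z. \tag{1.1}$$

The property is now also known as metric subregularity, or as a local error bound. We call $z$ an *isolated regular point* if in addition it is isolated in $Q$, that is, if for some $r$

$$\|x-z\|\le r\|F(x)-F(z)\|\quad\text{for all } x\in S \text{ near } z. \tag{1.2}$$

Beginning with [10], many tests have been found for the regularity of a given point. Our question is whether regular points exist. For a real $C^1$-function on $X$ they are dense, because every point where the derivative is nonzero, or near which the function is constant, is regular. The same reasoning applies to a Lipschitz function on the line. We shall see that a Lipschitz function on the plane may have none.

The main result (§§2–4) settles the question for typical nonexpansive mappings from a closed subset $S$ of a separable Banach space into Euclidean $R^m$. Regular points exist exactly when $S$ contains a rectifiable piece of some dimension $k\le m$, and of positive $k$-dimensional measure, to which $S$ itself is almost everywhere tangent. No measure on $S$ is given in advance, and $S$ may be isometric to any complete separable metric space. For $S=X$ the condition is $\dim X\le m$. For $S\subset R^n$ it says that, for some $k\le m$, the contingent cone of $S$ is a $k$-dimensional subspace on a set of positive $k$-dimensional measure (§5). Although regularity does not depend on the norm of $R^m$, for $m\ge3$ the theorem holds only for Euclidean norms (§6).

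Borwein and Wang [3] showed that the generalized gradient of a typical nonexpansive function is the whole dual ball at every point. This disables the test of [10], but it does so on the line as well, where regular points are dense. The loss of regularity at one prescribed point under perturbation is studied in [6]. Preiss and Tišer [14] and Dymond and Maleva [7] described the analytic sets in which a typical Lipschitz function has points of differentiability.

The work closest to ours is that of Bate [1], continued by Bate and Takáč [2]. Bate proved that a typical nonexpansive mapping into $R^m$ keeps the measure of a $k$-rectifiable set positive when $k\le m$. Under a density hypothesis, he also proved that it annihilates the measure of a purely unrectifiable set of finite measure. The existence half of our theorem is essentially a consequence of the first result, though we give a short direct proof. The new part is the nonexistence half. It admits no exceptional null set, and it applies to sets, such as the plane when $m=1$, that are filled with rectifiable curves.

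Its proof has two steps. First, in the absence of a tangent rectifiable piece, the values of a typical mapping at its regular points form a null set. Next, a compact null set can be compressed in one direction at every one of its points by a nonexpansive diffeomorphism close to the identity. This permits an induction on the dimension of the range.

All spaces are real. We write $|\cdot|$ for the Euclidean norm, $\operatorname{mes}$ for Lebesgue measure, and $B(a,t)=\{x\in S\mid \|x-a\|<t\}$. We set $d(x,\emptyset)=\infty$. Regularity is always understood relative to $S$.

**2. The main theorem.** Let $S$ be a nonempty closed subset of a separable Banach space. Denote by $\mathcal L=\mathcal L(S,R^m)$ the set of nonexpansive (that is, 1-Lipschitz) mappings from $S$ into Euclidean $R^m$, with the topology of uniform convergence on bounded sets. This space is completely metrizable. A property holds for a *typical* mapping if it holds on a residual subset of $\mathcal L$.

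DEFINITION. Let $k\ge1$. A set $\Gamma\subset S$ is a *$k$-patch* of $S$ if $\Gamma=\gamma(K)$, where $K\subset R^k$ is compact, $\operatorname{mes}K>0$, $\gamma$ is bi-Lipschitz, and for almost every $t\in K$ the point $z=\gamma(t)$ satisfies

$$d(x,\Gamma)=o(\|x-z\|)\quad\text{as } x\to z,\ x\in S. \tag{2.1}$$

A *$0$-patch* is a set consisting of one isolated point of $S$.

THEOREM 1. *Let $E\subset S$ be open in $S$ (for instance $E=S$) or $\sigma$-compact.*

(a) *If $E$ contains a $k$-patch of $S$ for some $0\le k\le m$, then all mappings in an open dense subset of $\mathcal L$ have isolated regular points in $E$.*

(b) *If $E$ contains no such patch, then a typical mapping in $\mathcal L$ has no regular point in $E$.*

We begin with two elementary facts, both proved by standard devices. The first holds for any normed range space.

PROPOSITION 1. *Let $F,G$ be nonexpansive on $S$, and let $z\in S$, $0<\lambda<1$, $\rho>0$. There is a nonexpansive $\tilde F$ such that $\tilde F-\lambda G$ is constant near $z$ and $\|\tilde F-\lambda F\|\le2\rho$ on $S$.*

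PROOF. Put $U=G-G(z)-F+F(z)$, so that $\|U(x)\|\le2\|x-z\|$. Choose $b>0$ with $\lambda(1+2b)\le1$. Let $\theta(x)$ be $b\log(\rho/\|x-z\|)$ truncated to $[0,1]$, with $\theta(z)=1$, and set $\tilde F=\lambda(F+\theta U)$. Only the Lipschitz constant needs checking.

Let $s=\|u-z\|\le t=\|x-z\|$. The vector $\lambda^{-1}(\tilde F(x)-\tilde F(u))$ is a convex combination of $F(x)-F(u)$ and $G(x)-G(u)$, plus $(\theta(x)-\theta(u))U(u)$. The last term vanishes if $s=0$. Otherwise its norm is at most $2bs\log(t/s)\le2b(t-s)\le2b\|x-u\|$. ∎

Note that $\tilde F\to F$ uniformly on bounded sets as $\lambda\to1$ and $\rho\to0$.

PROPOSITION 2. *Let $f:S\to R^k$ be Lipschitz, $k\ge1$, and let $E\subset S$ be an $F_\sigma$-set. The set of isolated regular points of $f$ in $E$ is a countable union of compact sets $Z$ on each of which $f$ is bi-Lipschitz. They can be chosen so that $Z$ is a $k$-patch whenever $\operatorname{mes}f(Z)>0$.*

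PROOF. The sets

$$Z_j=\{z\in S\mid \|x-z\|\le j|f(x)-f(z)|\ \text{ for all } x\in B(z,1/j)\}$$

are closed, and their union is the set of isolated regular points. Write $E\cap Z_j$ as a countable union of closed sets $Z$ of diameter less than $1/(2j)$. Then $f$ is bi-Lipschitz on $Z$. Since $Z$ is complete and bounded, $K=f(Z)$ is compact, and hence so is $Z$.

Let $z\in Z$ be such that $f(z)$ is a density point of $K$. If $x\in B(z,1/(2j))$, then $\|x-z'\|\le j|f(x)-f(z')|$ for every $z'\in Z$. Therefore

$$d(x,Z)\le j\,d(f(x),K)=o(\|x-z\|).$$

This is (2.1), with $\gamma=(f|_Z)^{-1}$. ∎

PROOF OF THEOREM 1(a). An isolated point of $S$ satisfies (1.2) for every mapping. So let $\Gamma=\gamma(K)\subset E$ be a $k$-patch with $k\ge1$, and let $P$ be the orthogonal projection onto $R^k\subset R^m$.

For $F\in\mathcal L$, extend $PF\circ\gamma$ to $R^k$ with the same Lipschitz constant, and let $A_F(t)$ be the derivative of the extension. Almost everywhere on $K$, this $k\times k$ matrix exists and does not depend on the extension. Put

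$$J(F)=\operatorname*{ess\,sup}_{t\in K}\operatorname{tr}A_F(t),\qquad M=\sup_{F\in\mathcal L}J(F)<\infty .$$

If $F_j\to F$, a subsequence of the extensions converges locally uniformly to an extension of $PF\circ\gamma$, and their derivatives converge weak* in $L^\infty$. Hence $J$ is lower semicontinuous.

Extending $\gamma^{-1}$ and rescaling, we find $c>0$ and $\Phi\in\mathcal L$ with $\Phi(\gamma(t))=ct$ on $K$. For a unit vector $e\in R^k$ and $\alpha^2+\beta^2=1$, the mapping

$$\alpha\bigl(PF-\langle F,e\rangle e\bigr)+\beta\langle\Phi,e\rangle e$$

belongs to $\mathcal L$. Consequently

$$\alpha\bigl(\operatorname{tr}A_F(t)-\langle A_F(t)e,e\rangle\bigr)+\beta c\le M \tag{2.2}$$

for almost all $t\in K$. By using a countable dense set of parameters, we may take the exceptional set independent of $e,\alpha,\beta$. In particular $M\ge c$. If $A_F(t)$ is singular, take $e$ in its kernel and maximize over $\alpha,\beta$. This gives

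$$\operatorname{tr}A_F(t)\le M_0:=(M^2-c^2)^{1/2}<M .$$

Thus, if $F$ lies in the open set $\{J>M_0\}$, then $A_F(t)$ is invertible on a subset of $K$ of positive measure. Choose such a $t$ for which $z=\gamma(t)$ satisfies (2.1). For $x\in S$, let $\gamma(s)$ be a point of $\Gamma$ nearest to $x$. As $x\to z$, $x\neq z$, the quantities $|s-t|$ and $\|x-z\|$ are comparable, and

$$PF(x)-PF(z)=A_F(t)(s-t)+o(\|x-z\|).$$

This implies (1.2).

It remains to see that $\{J>M_0\}$ is dense. Choose $G\in\mathcal L$ and $M_1$ with $M_0<M_1<J(G)$, and a density point $t$ of $\{s\in K\mid\operatorname{tr}A_G(s)>M_1\}$. Apply Proposition 1 at $\gamma(t)$ to $G$ and an arbitrary $F$. Then $J(\tilde F)\ge\lambda M_1>M_0$ for $\lambda$ near $1$. ∎

**3. Compression of null sets.** The next proposition is an auxiliary result, for which we claim no priority. Gáspár [9, Corollary 1.15] has shown that a compact null set can be sent into finitely many hyperplanes by a nonexpansive mapping uniformly close to the identity. We need an injective and differentiable mapping, and give a direct argument. It combines the computation used in the transport proof of the isoperimetric inequality with the argument behind the Fan–Browder fixed point theorem [5].

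We use the following theorem of Brenier [4] and McCann [13]; see [15, Theorems 2.12 and 4.8]. Let $\Omega,D\subset R^k$ be nonempty, bounded and open. Then there is a convex function $u:R^k\to R\cup\{\infty\}$, finite on $\Omega$, such that almost everywhere in $\Omega$

$$\nabla u\in D,\qquad \det\nabla^2u=\operatorname{mes}D/\operatorname{mes}\Omega . \tag{3.1}$$

Here $\nabla^2u$ is the Hessian in the sense of Alexandrov. Its trace is the density of the absolutely continuous part of the nonnegative measure $\Delta u$ on $\Omega$.

PROPOSITION 3. *Let $N\subset R^k$ be a compact null set, and let $\delta,\eta>0$. There is a nonexpansive $C^\infty$-diffeomorphism $\varphi$ of $R^k$ such that $|\varphi(y)-y|\le\delta$ for all $y$, and*

$$\min_{|e|=1}|\varphi'(y)e|<\eta\quad\text{for every } y\in N.$$

PROOF. Let $\mathcal C$ be the set of convex $\delta$-Lipschitz functions $v$ on $R^k$ with $v(0)=0$. It is convex, and it is compact and metrizable under locally uniform convergence.

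First we show that every compact null set $A$ admits a smooth $u\in\mathcal C$ with $\Delta u>k/\eta$ on $A$. Let $D$ be the open ball of radius $\delta$ about the origin. Take a nonempty bounded open $\Omega\supset A$ so small that

$$\kappa=(\operatorname{mes}D/\operatorname{mes}\Omega)^{1/k}>1/\eta,$$

and let $u$ satisfy (3.1). Replace $u$ by the supremum of its tangent affine functions at those points of $\Omega$ where $\nabla u\in D$. This leaves $u$ unchanged on $\Omega$ and makes it $\delta$-Lipschitz on $R^k$. By (3.1) and the arithmetic–geometric mean inequality, $\Delta u\ge k\kappa$ on $\Omega$ in the sense of distributions. Mollifying at a small scale and subtracting a constant gives the required function.

For $v\in\mathcal C$, consider the proximal mapping

$$p_v(y)=\operatorname*{arg\,min}_x\bigl(v(x)+\tfrac12|x-y|^2\bigr).$$

It is nonexpansive and satisfies $|p_v(y)-y|\le\delta$. By this bound and the uniqueness of the minimizer, $p_v(y)$ is jointly continuous in $(v,y)$.

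Each $p_v(N)$ is a compact null set, so there is a smooth $u_v\in\mathcal C$ with $\Delta u_v>k/\eta$ on it. The set

$$\mathcal O_v=\{v'\in\mathcal C\mid \Delta u_v>k/\eta\ \text{ on } p_{v'}(N)\}$$

is an open neighbourhood of $v$. Choose a finite subcover $\mathcal O_1,\dots,\mathcal O_l$ of $\mathcal C$, with corresponding functions $u_1,\dots,u_l$, and a subordinate partition of unity $\alpha_1,\dots,\alpha_l$. By Brouwer's theorem, the mapping $v\mapsto\sum\alpha_i(v)u_i$ has a fixed point $v$ in the convex hull of the $u_i$. This $v$ is smooth, and $v\in\mathcal O_i$ whenever $\alpha_i(v)>0$. Hence

$$\Delta v>k/\eta\quad\text{on } p_v(N). \tag{3.2}$$

Put $\varphi=p_v=(I+\nabla v)^{-1}$. It is a diffeomorphism, and $\varphi'(y)=(I+\nabla^2v(\varphi(y)))^{-1}$. If $y\in N$, then by (3.2) the matrix $\nabla^2v(\varphi(y))$ has an eigenvalue greater than $1/\eta$. A corresponding unit eigenvector $e$ satisfies $|\varphi'(y)e|<\eta$. ∎

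**4. Regular values. End of the proof.** A countable intersection of residual sets is residual, so we may assume that $E$ is either compact or open in $S$.

Fix $a\in S$, $\rho>0$ and an integer $r\ge1$. If $E$ is open, we require that $B(a,2\rho)\subset E$. Put $w(x)=2\rho-\|x-a\|$. For a nonexpansive $f:S\to R^k$, let $V(f)$ be the set of those $y$ in the closure of $f(E\cap B(a,\rho))$ for which

$$d(x,f^{-1}(y))\le r|f(x)-y|\quad\text{whenever } x\in S,\ \ r|f(x)-y|<w(x). \tag{4.1}$$

Countably many triples $(a,\rho,r)$ account for all regular points in $E$. Indeed, suppose that $z\in E$ and (1.1) holds for $f$ on $B(z,3\rho)$, with $r$ an integer and $\rho$ rational. If $E$ is open, take $\rho$ so small that this ball lies in $E$. Then $f(z)\in V(f)$ for any $a\in B(z,\rho)$, and $a$ may be taken from a fixed countable dense set.

PROPOSITION 4. (i) *If $y\in V(f)$, then every point of $f^{-1}(y)\cap B(a,2\rho)$ is regular for $f$ with constant $r$, and at least one such point belongs to $E$.*

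(ii) *$V(f)$ is compact. If $W\supset V(f)$ is open, then $V(g)\subset W$ for all nonexpansive $g$ near $f$.*

(iii) *If $\varphi$ is a nonexpansive homeomorphism of $R^k$, then $V(\varphi\circ f)\subset\varphi(V(f))$.*

PROOF. (i) Near a point of $f^{-1}(y)\cap B(a,2\rho)$ we have $r|f(x)-y|<w(x)$, which gives the first assertion. Next take $x_j\in E\cap B(a,\rho)$ with $f(x_j)\to y$. If $E$ is compact, any cluster point of the $x_j$ will do. If $E$ is open, apply (4.1) at $x_j$ for large $j$. We get a point of $f^{-1}(y)$ in $B(x_j,\rho)\subset B(a,2\rho)\subset E$.

(ii) Let $f_j\to f$ and $y_j\in V(f_j)$. The $y_j$ are bounded, so it suffices to show that $y_j\to y$ implies $y\in V(f)$. By uniform convergence, $y$ lies in the closure of $f(E\cap B(a,\rho))$.

Put $\mu(x)=\min\{w(x),d(x,f^{-1}(y))\}$, which is a 1-Lipschitz function. If (4.1) fails at $x$, then $r'|f(x)-y|<\mu(x)$ for some $r'>r$. As in [10], we apply Ekeland's principle [8], here to the function $r'|f(\cdot)-y|$ on $S$. It yields $u\in S$ such that

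$$r'|f(u)-y|+\|u-x\|\le r'|f(x)-y|, \tag{4.2}$$

$$r'|f(u)-y|\le r'|f(v)-y|+\|v-u\|\quad\text{for all } v\in S. \tag{4.3}$$

By (4.2), $r'|f(u)-y|<\mu(u)$. Hence $f(u)\ne y$, and $r|f_j(u)-y_j|<w(u)$ for large $j$. So there are $v_j\in S$ with

$$f_j(v_j)=y_j,\qquad \|v_j-u\|\le r|f_j(u)-y_j|+1/j.$$

The $v_j$ are bounded, and therefore $f(v_j)\to y$. Substituting them in (4.3), we obtain $r'|f(u)-y|\le r|f(u)-y|$, a contradiction.

(iii) The mappings $f$ and $\varphi\circ f$ have the same level sets, $\varphi$ preserves closures, and $|\varphi(f(x))-\varphi(y)|\le|f(x)-y|$. Thus $\varphi(y)\in V(\varphi\circ f)$ implies $y\in V(f)$. ∎

In what follows, $P$ is an orthogonal projection in $R^m$ of rank $k\ge1$, and its range is identified with $R^k$.

PROPOSITION 5. *If $E$ contains no $k$-patch, then $\operatorname{mes}V(PF)=0$ for a typical $F\in\mathcal L$.*

PROOF. Let $\sigma>0$. By Proposition 4(ii), the set $\{F\mid\operatorname{mes}V(PF)<\sigma\}$ is open, and we must show that it is dense. It is enough to approximate a mapping $F$ with Lipschitz constant at most $\lambda^2$, where $0<\lambda<1$. Put $f=PF$ and $\eta=1/(2r)$.

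The idea is that a small perturbation can flatten $f$ over a fixed fraction of its values. If a level set has many points, different fractions can be flattened near different points, until all nearby values are affected.

Let $\psi:R\to R$ be the homeomorphism with $\psi(0)=0$ and $\psi(t+1)=\psi(t)+1$ which has slope $\eta$ on $[0,1-\lambda]$ and is affine on $[1-\lambda,1]$. Its Lipschitz constant is at most $1/\lambda$. Let $\Psi:R^k\to R^k$ act by $\psi$ in each coordinate. Choose finitely many translates $O+c_1,\dots,O+c_q$ of the periodic open set

$$O=(0,\eta(1-\lambda))^k+\mathbb Z^k$$

which cover $R^k$. For $h>0$ put

$$\Psi_{j,h}(y)=h\Psi(y/h-c_j)+hc_j .$$

These are $(1/\lambda)$-Lipschitz homeomorphisms which move points by at most $h\sqrt k$. The number $q$ does not depend on $h$. Taking $j$ with $y/h\in O+c_j$, we see that

$$\text{for every } y \text{ there is } j \text{ such that } \Psi_{j,h} \text{ is } \eta\text{-Lipschitz near } \Psi_{j,h}^{-1}(y). \tag{4.4}$$

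If $y\in V(f)$ and $f^{-1}(y)\cap B(a,2\rho)$ is finite, then by Proposition 4(i) the value $y$ is taken at an isolated regular point in $E$. By Proposition 2 and the hypothesis, such values form a null set. For every other $y\in V(f)$, choose $x_1(y),\dots,x_q(y)\in f^{-1}(y)$ and $s(y)>0$ so that

$$w(x_j(y))>s(y),\qquad \|x_j(y)-x_l(y)\|>3s(y)\quad(j\ne l).$$

By Vitali's theorem there are finitely many disjoint closed balls $D_i\subset R^k$, centred at such values $y_i$ and of radii less than $s(y_i)/(2r)$, with $\operatorname{mes}(V(f)\setminus\bigcup D_i)<\sigma$. Choose an open set $W$ such that

$$\operatorname{mes}W<\sigma,\qquad V(f)\subset W\cup\bigcup_i\operatorname{int}D_i .$$

Write $s_i=s(y_i)$ and $x_{ij}=x_j(y_i)$. Let $D_i'\supset D_i$ be open balls with disjoint closures. The sets

$$A_{ij}=B(x_{ij},s_i)\cap f^{-1}(D_i')$$

are open in $S$, lie in $B(a,2\rho)$, and are at positive distances from one another. Take Lipschitz functions $\theta_{ij}:S\to[0,1]$ with disjoint supports such that $\theta_{ij}=1$ on $A_{ij}$. None of these choices depends on $h$. Now set

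$$F_j=\Psi_{j,h}\circ f+(I-P)F,\qquad G=F+\sum_{i,j}\theta_{ij}(F_j-F),\qquad g=PG .$$

Each $F_j$ is $\lambda$-Lipschitz, and $|G-F|\le h\sqrt k$. The difference $G(x)-G(u)$ is a convex combination of $F(x)-F(u)$ and the $F_j(x)-F_j(u)$, plus

$$\sum_{i,j}(\theta_{ij}(x)-\theta_{ij}(u))(F_j(u)-F(u)).$$

So the Lipschitz constant of $G$ is at most $\lambda+O(h)$. For all sufficiently small $h$, therefore, $G\in\mathcal L$ and, by Proposition 4(ii), $V(g)\subset W\cup\bigcup D_i$. We may also assume, for each $i$, that $rh\sqrt k<s_i/2$ and that $D_i'$ contains the closed $h\sqrt k$-neighbourhood of $D_i$.

Let $y\in V(g)\cap D_i$, and choose $j$ according to (4.4). Since $f(x_{ij})=y_i$, we have

$$r|g(x_{ij})-y|<s_i<w(x_{ij}).$$

By (4.1) there is $u\in B(x_{ij},s_i)$ with $g(u)=y$. Then $|f(u)-y|\le h\sqrt k$, so $u\in A_{ij}$. On $A_{ij}$ we have $g=\Psi_{j,h}\circ f$, and hence $g$ is $\eta$-Lipschitz near $u$. But $u$ is regular for $g$ with constant $r$. Thus for $x$ near $u$

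$$d(x,g^{-1}(y))\le r|g(x)-y|\le\tfrac12\,d(x,g^{-1}(y)).$$

It follows that $g^{-1}(y)$ has nonempty interior in $S$. As $S$ is separable, this can happen for only countably many $y$. Hence $\operatorname{mes}V(g)\le\operatorname{mes}W<\sigma$. ∎

PROOF OF THEOREM 1(b). We prove the following statement by induction on $k=1,\dots,m$:

*For each orthogonal projection $P$ of rank $k$, and for a typical $F\in\mathcal L$, the mapping $PF$ has no regular point in $E$.*

The case $k=m$ is the theorem. Fix $P$. Since countably many triples suffice, it is enough to fix $(a,\rho,r)$ and to show that

$$\mathcal U=\{F\in\mathcal L\mid V(PF)=\emptyset\}$$

is open and dense. It is open by Proposition 4(ii).

Let $\Sigma$ be a countable dense subset of the unit sphere in the range of $P$. For $e\in\Sigma$, let $P_e=P-\langle\cdot,e\rangle e$, an orthogonal projection of rank $k-1$. Let $S_0$ be a countable dense subset of $S$. A typical $F$ has the following properties:

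1. $\operatorname{mes}V(PF)=0$;
2. if $k\ge2$, none of the mappings $P_eF$, $e\in\Sigma$, has a regular point in $E$;
3. if $k=1$, then $PF$ is injective on $S_0$.

The first is Proposition 5, and the second is the induction hypothesis. For the third, let $x\ne u$. The condition $PF(x)\ne PF(u)$ is open. If it fails for $F$, it holds for $(1-t)F+t\|\cdot-u\|e$ with $e\in\Sigma$ and $0<t<1$, so it is also dense.

Take $F$ with these properties, put $f=PF$, and let $\delta>0$. Apply Proposition 3 with $N=V(f)$ and $\eta=1/(2r)$. The mapping

$$G=\varphi\circ f+(I-P)F$$

belongs to $\mathcal L$, and $|G-F|\le\delta$. We claim that $G\in\mathcal U$.

Suppose not. By Proposition 4(iii), some $y\in N$ satisfies $\varphi(y)\in V(\varphi\circ f)$. Put $Q=f^{-1}(y)$. By Proposition 4(i), there is $z\in E\cap Q$ such that

$$d(x,Q)\le r|\varphi(f(x))-\varphi(y)|\quad\text{for } x\in S \text{ near } z. \tag{4.5}$$

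Choose $e\in\Sigma$ with $|\varphi'(y)e|<1/(2r)$. Since $\varphi$ is differentiable at $y$ and $\|\varphi'(y)\|\le1$, for $x$ near $z$ we have

$$|\varphi(f(x))-\varphi(y)|\le|P_e(f(x)-y)|+\frac1{2r}|f(x)-y| .$$

Moreover $|f(x)-y|\le d(x,Q)$, because $f$ is nonexpansive. Together with (4.5), this gives

$$d(x,Q)\le2r\,|P_eF(x)-P_eF(z)|\quad\text{for } x\in S \text{ near } z. \tag{4.6}$$

The level set of $P_eF$ through $z$ contains $Q$. So if $k\ge2$, then (4.6) makes $z$ a regular point for $P_eF$, contrary to property 2. If $k=1$, then $P_e=0$, and (4.6) says that $f$ is constant near $z$. By property 3, $z$ is then isolated in $S$, although $E$ contains no $0$-patch. This proves the claim. Hence $\mathcal U$ is dense, and the proof is complete. ∎

**5. Banach spaces and subsets of $R^n$.** We first take $S=X$.

COROLLARY 1.1. *Let $X$ be a separable Banach space. A typical nonexpansive mapping of $X$ into Euclidean $R^m$ has regular points if $\dim X\le m$, and has none if $\dim X>m$. On every Banach space of dimension greater than $m$, separable or not, there is a Lipschitz mapping into $R^m$ without regular points.*

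PROOF. If $\dim X=k<\infty$, a closed ball is a $k$-patch. Conversely, let $\Gamma$ be a $k$-patch of $X$ with $k\ge1$, and let $z$ satisfy (2.1). For $0<\varepsilon<1$, the set $\Gamma\cap B(z,2t)$ can be covered by $C\varepsilon^{-k}$ balls of radius $\varepsilon t$, with $C$ independent of $\varepsilon$ and $t$. For small $t$, the doubled balls cover $B(z,t)$. So for every such $\varepsilon$ the unit ball of $X$ is covered by $C\varepsilon^{-k}$ balls of radius $2\varepsilon$, which forces $\dim X\le k$. Theorem 1 now gives the first assertion.

For the second, take a Lipschitz $G:R^{m+1}\to R^m$ without regular points, and a continuous linear surjection $A:X\to R^{m+1}$ with a linear right inverse $T$. If $G\circ A$ were regular at $z$, then (1.1) at the points $z+T(u-Az)$ would show that $G$ is regular at $Az$. ∎

In particular, every real Lipschitz function on $X$ has a regular point if and only if $\dim X\le1$.

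Now let $S$ be a closed subset of $R^n$, where $R^n$ carries any norm. The *contingent cone* of $S$ at $z$ consists of the limits of $(x_j-z)/t_j$ with $x_j\in S$ and $t_j\downarrow0$. Let $S^{(k)}$ be the set of $z\in S$ at which this cone is a linear subspace of dimension $k$. We write $\mathcal H^k$ for Hausdorff outer measure.

COROLLARY 1.2. *A closed set $S\subset R^n$ has a $k$-patch if and only if $\mathcal H^k(S^{(k)})>0$. Hence a typical $F\in\mathcal L(S,R^m)$ has regular points if this inequality holds for some $0\le k\le m$, and has none otherwise.*

PROOF. The set $S^{(0)}$ consists of the isolated points, so let $k\ge1$. Suppose that $\gamma(K)$ is a $k$-patch. Almost every $t\in K$ is a density point at which a Lipschitz extension of $\gamma$ has an injective derivative. The range of this derivative is the contingent cone of $\gamma(K)$ at $\gamma(t)$. Where (2.1) holds, it is also the contingent cone of $S$. Thus $\mathcal H^k(S^{(k)})>0$.

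Conversely, if $z\in S^{(k)}$, some coordinate projection $\pi:R^n\to R^k$ is injective on the contingent cone at $z$. By compactness of the unit sphere, $z$ is an isolated regular point for $\pi|_S$. So $S^{(k)}$ is covered by the countably many sets $Z$ given by Proposition 2 for these projections. If $\mathcal H^k(S^{(k)})>0$, one of them has $\mathcal H^k(Z)>0$. Then $\operatorname{mes}\pi(Z)>0$, and $Z$ is a $k$-patch. ∎

For example, let $C$ be the ternary Cantor set. The set $C\times[0,1]$ has area zero, and each of its contingent cones spans the plane. Although it is a union of segments, a typical nonexpansive mapping from it into $R^m$ has no regular point, however large $m$ is. On a Cantor subset of the line of positive length, a typical nonexpansive function does have regular points.

The theorem also locates the regular points, for any closed $S$ in a separable Banach space.

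COROLLARY 1.3. *For a typical $F\in\mathcal L(S,R^m)$, the closure of the set of regular points consists of those $z\in S$ every neighbourhood of which contains a patch of dimension at most $m$.*

PROOF. Apply Theorem 1 to each member of a countable base of $S$. ∎

**6. Non-Euclidean norms.** If the norm of $R^m$ is changed, regularity and patches remain the same, but the class of nonexpansive mappings does not. We show that for $m\ge3$ the validity of Theorem 1(b) characterizes inner product norms.

THEOREM 2. *Let $Y$ be a normed space of finite dimension $m\ge3$ whose norm is not given by an inner product. There is a closed set $S\subset Y$, without patches of any dimension, such that all mappings in an open dense set of nonexpansive mappings $S\to Y$ have isolated regular points.*

PROOF. By Kakutani's theorem [12], in the form given by James [11], a normed space of dimension at least three is an inner product space if every closed hyperplane through the origin is the range of a projection of norm one. So some hyperplane $H\subset Y$ is not such a range. Consequently no $v\ne0$ satisfies

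$$\|h\|\le\|h-v\|\quad\text{for all } h\in H. \tag{6.1}$$

Indeed, such a $v$ would lie outside $H$, and the projection onto $H$ along $v$ would have norm one.

Take $e\notin H$ and put $S=H+Ce$, where $C\subset[0,1]$ is the ternary Cantor set. Then $S$ is a closed null set containing $H$, and each of its contingent cones spans $Y$. By Corollary 1.2 it has no patches.

The inclusion $\iota:H\to Y$ is an extreme point of the unit ball of linear operators from $H$ to $Y$. To see this, suppose that $\|\iota\pm A\|\le1$. Let $h\in H$ be a nonzero point at which the norm of $H$ is differentiable, and let $y^*\in Y^*$ satisfy $\|y^*\|=1$ and $y^*(h)=\|h\|$. The functionals $y^*\circ(\iota\pm A)$ have norm at most one, and their mean takes the value $\|h\|$ at $h$. So both take this value, and by differentiability they coincide. Hence $y^*\circ A=0$, and $\|h-v\|\ge\|h\|$ for every $v$ in the range of $A$. Such points $h$ are dense in $H$, so every such $v$ satisfies (6.1). Thus $A=0$.

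By compactness of the unit sphere and the failure of (6.1), there is $\varepsilon\in(0,1)$ such that no operator $T:H\to Y$ with $\|T-\iota\|<\varepsilon$ admits a unit vector $v$ satisfying

$$\|Th\|\le\|h-v\|\quad\text{for all } h\in H. \tag{6.2}$$

Let $F:S\to Y$ be nonexpansive, and suppose that $F|_H$ has at $z\in H$ a derivative $T$ with $\|T-\iota\|<\varepsilon$. Then (1.2) holds at $z$. Otherwise there would be $x_j\in S$ with $t_j=\|x_j-z\|\downarrow0$, $\|F(x_j)-F(z)\|=o(t_j)$ and $(x_j-z)/t_j\to v$ for some unit vector $v$. Dividing the inequality

$$\|F(z+t_jh)-F(x_j)\|\le\|z+t_jh-x_j\|$$

by $t_j$ and passing to the limit would give (6.2).

Let $\mathcal K$ be the convex hull of $\{T\mid\|T\|\le1,\ \|T-\iota\|\ge\varepsilon\}$. It is compact, and it does not contain the extreme point $\iota$. Let $\mathcal U$ be the set of nonexpansive $F:S\to Y$ for which the mean of $(F|_H)'$ over some Euclidean ball in $H$ lies outside $\mathcal K$. For $F\in\mathcal U$, the derivative of $F|_H$ is somewhere within $\varepsilon$ of $\iota$, so $F$ has an isolated regular point.

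The mean over a fixed ball is given by a boundary integral of $F$, and so $\mathcal U$ is open. Finally, apply Proposition 1 to an arbitrary nonexpansive $F$, with $z=0$ and $G(x)=x$. The derivative of $\tilde F|_H$ equals $\lambda\iota$ near the origin, and $\lambda\iota\notin\mathcal K$ for $\lambda$ near $1$. Hence $\mathcal U$ is dense. ∎

We have not decided whether Theorem 1(b) holds for non-Euclidean norms on $R^2$.
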